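# A min-max formula for the ground-state energy of the doped random t-J model and other mean-field quantum glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldwin and Swingle prescribed that a mean-field spin glass be solved by maximizing over replica order parameters and then minimizing over conventional ones. Existing proofs of this prescription need positive path-integral weights. Here we prove a min-max formula for the ground-state energy of infinite-range models with finite-dimensional sites and Gaussian couplings among any fixed number of spin and fermion operators. The inner problem is a classical spin glass with a prescribed distribution of magnetizations. The outer problem runs over single-site quantum systems whose bath dominates their own response. The formula holds along any sequence of sizes for which the classical energies converge. It holds along all sizes when the classical covariance is convex, with no condition on the fermionic terms. This includes the SU(2) random t-J model at every chemical potential. We do not determine the free energy at positive temperature.

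## 1 Introduction

### 1.1 Opening remarks

A disordered mean-field system usually has two kinds of order parameter. Replica order parameters describe correlations between copies of the system, and conventional ones describe a single copy. Baldwin and Swingle [1] argued that the action should be maximized over the former and then minimized over the latter. Quantum models were a principal motivation, because their imaginary-time autocorrelation function is always a conventional order parameter.

Their argument restricts the partition function to configurations with a given self-overlap, as in Panchenko's work on vector spins [2]. The prescription has since been proved for convex classical models [3]. Formulas of the same type hold for Ising spins in a transverse field [4, 5]. All of these results use positive weights. With Heisenberg exchange or itinerant electrons, a restricted sum over paths need not be positive, nor smaller than the full sum.

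The closest rigorous results for non-commuting interactions are recent. He [6] obtained the free energy and ground-state energy of the Majorana Sachdev-Ye-Kitaev (SYK) model, which has a unique physical saddle point and no glass order. Bhattacharya [7] obtained a Parisi formula for the best *product-state* energy of quantum $p$-spin models. Here we determine the true ground-state energy when glass order, quantum fluctuations and competing saddle points may all be present.

There are two restrictions. First, the result concerns zero temperature. Second, convergence of the underlying *classical* problem is an input, which Ref. [3] supplies in the convex case. The recent preprint of Chen, Ho and Issa [8] treats prescribed empirical measures without convexity, which is the input needed in the remaining cases. None of our proofs uses it.

### 1.2 An example: the random t-J model

Let each site be empty or hold one electron, and let $c_{i\sigma}$ be the annihilation operator projected onto these three states. Consider

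$$
H_N=\frac1{\sqrt N}\sum_{i<j}\Big[t_{ij}\sum_\sigma\big(c^\dagger_{i\sigma}c_{j\sigma}+\text{h.c.}\big)+J_{ij}\,\vec S_i\cdot\vec S_j\Big]-\mu\sum_i n_i, \tag{1}
$$

with independent centered Gaussians $t_{ij}$ and $J_{ij}$ of variances $t^2$ and $J^2$. At one electron per site this is the quantum Heisenberg glass of Bray and Moore [9]. Upon doping, it is a standard model of the competition between a spin glass and a Fermi liquid [10–12].

Disorder averaging produces the term $\frac12J^2\sum_{ab}Q_{ab}(\tau)^2$, where $Q$ is the spin autocorrelation matrix. For diagonal electron correlators it also produces $t^2\sum_\sigma G_\sigma(\tau)G_\sigma(\beta-\tau)$. Neither term is convex. The matrix $Q$ is complex Hermitian, and its imaginary part enters with a negative sign. So does the particle-hole asymmetric part of $G_\sigma$. It is therefore unclear what minimization over conventional order parameters should even mean.

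Our answer is to relax the saddle-point equation to an inequality. Dynamical mean-field theory [13] requires a site's bath to *equal* the response of the other sites. We show that every single-site problem whose bath *dominates* that response gives an upper bound on the ground-state energy, and that the infimum of these bounds is exact.

### 1.3 Summary of results

**Models.** A site is a finite-dimensional Hilbert space graded by fermion parity. It carries self-adjoint operators $O^1,\dots,O^d$, each even or odd. Odd operators on different sites anticommute. Let

$$
H_N=Nu(\bar O)+\sum_\ell N^{(1-p_\ell)/2}\sum_I J_{I\ell}V_{I\ell},\qquad
V_{I\ell}=i^{f_\ell/2}\sum_{a}w^\ell_{a_1\cdots a_{p_\ell}}O^{a_1}_{i_1}\cdots O^{a_{p_\ell}}_{i_{p_\ell}}. \tag{2}
$$

The ingredients are as follows.

- The sum over $\ell$ is finite, $p_\ell\ge2$, and $I$ runs over ordered tuples of distinct sites.
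- The $J_{I\ell}$ are independent standard Gaussians.
- Each slot of the real tensor $w^\ell$ has a definite parity, and the number $f_\ell$ of odd slots is even.
- The function $u$ is a real polynomial in the even components. In $Nu(\bar O)$, a monomial of degree $k$ stands for $N^{1-k}\sum_IO^{a_1}_{i_1}\cdots O^{a_k}_{i_k}$.

Thus $u$ contains any on-site Hamiltonian, together with uniform interactions such as a ferromagnetic coupling. Write $X\cdot Y=\sum_{ab}X_{ab}Y_{ab}$ and define

$$
\xi(X)=\sum_\ell\sum_{a,b}w^\ell_aw^\ell_b\prod_{k}X_{a_kb_k}.
$$

**The inner problem.** A magnetization $m\in\mathbb R^d$ is the vector $\langle O\rangle$ in a parity-invariant state of one site. Its odd components vanish. Let $H^{\rm cl}(m_1,\dots,m_N)$ be the random part of Eq. (2) with $O_i$ replaced by $m_i$. For a law $\nu$ on magnetizations, draw $m_1,\dots,m_N$ independently from $\nu$ and set

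$$
g_N(\nu)=-\frac1N\,\mathbb E\min_{\sigma\in S_N}H^{\rm cl}(m_{\sigma(1)},\dots,m_{\sigma(N)}).
$$

Every sequence of sizes has a subsequence along which $g_N(\nu)$ converges for all $\nu$. Suppose $\xi$ is convex on real positive semidefinite matrices supported on the even components. Then the full sequence converges, and the limit of $-g_N$ is given by a maximization over replica order parameters (App. A).

**The outer problem.** Fix $\beta>0$. Let $\mathcal C$ be the cone of kernels

$$
D(\tau)=\int e^{-\tau\omega}\mu_D(d\omega),\qquad \mu_D(-d\omega)=e^{-\beta\omega}\mu_D(d\omega)^T,
$$

where $\mu_D$ is a finite positive semidefinite matrix measure, block diagonal with respect to parity. A site with a field $y$ on its even components and a bath $D\in\mathcal C$ has partition function

$$
Z(y,D)=\operatorname{Tr}\,T\exp\Big[-\int_0^\beta y\cdot O(\tau)\,d\tau+\iint_{\tau>\tau'}\sum_{ab}D_{ab}(\tau-\tau')O^a(\tau)O^b(\tau')\,d\tau\,d\tau'\Big]. \tag{3}
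$$

Here $T$ is time ordering with fermionic signs, and the exponential series converges absolutely. Denote the magnetization by $m_y$ and the connected correlation matrix by $G_y(\tau)$.

Given a probability law $P$ for $y$, let $\nu$ be the law of $m_y$ and put

$$
\bar m=\int m_y\,dP,\qquad q=\int m_ym_y^T\,dP,\qquad G=\int G_y\,dP,
$$

$$
\Phi=\nabla\xi(q+G)-\nabla\xi(q),\qquad F=\xi(q+G)-\xi(q)-\nabla\xi(q)\cdot G. \tag{4}
$$

The saddle-point equation for the bath is $D=\Phi$. We call $(\beta,P,D)$ **admissible** if, for some $c>0$,

$$
\mu_D(d\omega)-\mu_\Phi(d\omega)\ \ge\ c\,\mathbf 1_{[-c,c]}(\omega)\,\mathrm{Id}\,d\omega. \tag{5}
$$

**Theorem.** *Let $E_N$ be the lowest eigenvalue of the Hamiltonian (2). Along any sequence of sizes for which $g_N(\nu)\to g(\nu)$ for every $\nu$,*

$$
\boxed{\ \lim\frac{E_N}N=\inf_{(\beta,P,D)\ \rm admissible}\Big\{u(\bar m)-\int_0^\beta\big[F(\tau)-F(\beta/2)\big]d\tau-g(\nu)\Big\}\ } \tag{6}
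$$

*in expectation and almost surely. For any $\varepsilon>0$, the infimum is unchanged if one also requires $\beta\ge1/\varepsilon$ and $\operatorname{Tr}(D-\Phi)(0)\le\varepsilon$.*

We write $\mathcal E(\beta,P,D)$ for the expression in braces. Its three terms are the deterministic energy, the energy of quantum fluctuations, and the energy of the frozen pattern. The last sentence of the theorem is a selection rule: among asymptotic solutions of $D=\Phi$ satisfying Eq. (5), the lowest energy is the correct one.

**Corollary.** *For the model (1), with any $t$, $J$ and $\mu$, the sequence $E_N/N$ converges to the right-hand side of Eq. (6), with $g$ given by the Parisi formula (16).*

To see this, take $n$ and $\vec S$ as the even operators, and write $c_\sigma=(O^{\sigma1}+iO^{\sigma2})/2$. The hopping operator is $\frac i2\sum_\sigma(O_i^{\sigma1}O_j^{\sigma2}-O_i^{\sigma2}O_j^{\sigma1})$, which has the form required in Eq. (2). On real matrices in the even block, $\xi(q)=\frac12J^2\sum_{a,b\in\{x,y,z\}}q_{ab}^2$ is convex. The same reasoning applies with a finite Hubbard interaction, several orbitals, or additional SYK terms.

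Section 2 collects facts about baths. Section 3 extracts admissible triples from low-energy states. Section 4 constructs many-body states from admissible triples. It does so in real time, where causality makes the mean-field evolution unique even when the equilibrium equations have many solutions.

The split into a frozen pattern and fluctuations is that of Thouless, Anderson and Palmer, developed for quantum systems by Biroli and Cugliandolo [14]. Other borrowed ideas are credited where they are used.

## 2 Single-site problems

### 2.1 Baths

Call a kernel *elementary* if it equals $e^{-\tau\omega}vv^\dagger+e^{-(\beta-\tau)\omega}\bar vv^T$, with $\omega>0$ and $v$ of one parity. Finite sums of these approximate any $D\in\mathcal C$ locally uniformly on the strip $0\le\operatorname{Re}z\le\beta$.

For odd $v$, take a fermion mode $b$ of energy $\omega$. Set $\phi=\sqrt{1+e^{-\beta\omega}}\,(vb+\bar vb^\dagger)$ and add the coupling $iO\cdot\phi$. Integrating out the mode gives the term in Eq. (3).

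For even $v$, use the coupling $O\cdot\phi$, where $\phi$ is $M^{-1/2}$ times a sum of $M$ such operators for two-level systems. Its ordered moments are bounded by $C^n(n-1)!!$ and converge to their Wick values as $M\to\infty$.

All expectations below are therefore limits of finite-dimensional ones. Inequalities between them are proved in finite dimension and passed to the limit. We use the following facts.

- **(B1)** By Hölder's inequality, $|\langle TA_1(z_1)\cdots A_n(z_n)\rangle|\le\prod_j\|A_j\|$. This remains true on a contour with real-time excursions, where the kernel is $D(z-z')$.
- **(B2)** If the kernel is changed by $\Theta$, the $n$th-order term of a correlation function, normalized by the unperturbed $Z$, is at most $C^{n+1}\|\Theta\|_{L^1}^n/n!$. This follows from (B1) and is uniform in $y$ and $D$.
- **(B3)** Adding a bath cannot decrease $Z$, by the Gibbs variational principle.
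- **(B4)** Connected correlation matrices belong to $\mathcal C$. Products of kernels correspond to convolutions of tensor products of positive measures. Hence $\Phi\in\mathcal C$, and $F$ has a positive spectral measure $\mu_F$ with the same symmetry.
- **(B5)** The sets $\{D\in\mathcal C:\operatorname{Tr}D(0)\le r\}$ are compact in $L^2(0,\beta)$, by Helly's theorem. Convergence within them implies vague convergence of $\mu_D$ and pointwise convergence on $(0,\beta)$.

Let $\mathcal X$ be the real $L^2$ space of block-diagonal Hermitian kernels with $\Theta(\beta-\tau)=\Theta(\tau)^T$. Kernels with a bounded signed spectral density supported in $[-c,c]$ are dense in $\mathcal X$. Indeed, a kernel orthogonal to all of them has an entire Laplace transform that vanishes on an interval. For the same reason, elementary kernels span a dense subspace.

### 2.2 Making room for slowly varying couplings

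Time-dependent couplings will broaden the spectrum of $\Phi$. Since $\mu_\Phi$ may be irregular, Eq. (5) need not survive this broadening. The next lemma restores it. Let $\mathcal N_\kappa$ be the centered Gaussian measure of variance $2\kappa$.

**Lemma 1.** *Let $(\beta,P,D)$ be admissible. There are $\kappa_n\downarrow0$, finitely supported $P_n\to P$, and $D_n\in\mathcal C$ with $D_n\to D$ in $L^2$, such that the corresponding responses $\Phi_n$ satisfy*

$$
\mu_{D_n}\ge\mathcal N_{\kappa_n}*\mu_{\Phi_n}. \tag{7}
$$

*Proof.* Let $k$ be the scalar kernel with spectral measure $\max(1,e^{\beta\omega})\mathcal N_\kappa(d\omega)$. Multiplication by $k$ preserves $\mathcal C$, and $k\to1$ uniformly on $[0,\beta]$ as $\kappa\to0$.

Write $\Phi_P(\Theta)$ for the response to a bath $\Theta$. By (B2),

$$
\Phi_P(\Theta)-\Phi_P(D)=\mathcal L(\Theta-D)+O(\|\Theta-D\|_2^2),
$$

where $\mathcal L$ is bounded from $L^2$ to $L^\infty$. It is therefore compact on $\mathcal X$. Choose an orthogonal projection $\Pi$ of finite rank with $\|(1-\Pi)\mathcal L\|\le1/4$, whose range consists of kernels with bounded spectral density in $[-c,c]$.

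For a finitely supported $P'$, define

$$
\begin{aligned}
\mathcal T(\Theta)&=D+(1-\Pi)\big[\Phi_{P'}(k\Theta)-\Phi_P(D)\big]=\Phi_{P'}(k\Theta)+B(\Theta),\\
B(\Theta)&=D-\Phi_P(D)-\Pi\big[\Phi_{P'}(k\Theta)-\Phi_P(D)\big].
\end{aligned}
$$

Consider the $\Theta\in\mathcal C$ with $\|\Theta-D\|_2\le r$ and with $\operatorname{Tr}\Theta(0)$ at most a large fixed constant. Uniformly on this compact convex set,

$$
\|\mathcal T(\Theta)-D\|_2\le r/4+Cr^2+o(1)\qquad(\kappa\to0,\ P'\to P).
$$

Take $r$ small, and then $\kappa$ small and $P'$ close to $P$. Equation (5) gives $B(\Theta)\in\mathcal C$, because all norms on the range of $\Pi$ are equivalent. Responses are uniformly bounded, so the continuous map $\mathcal T$ preserves the set.

Schauder's theorem gives a fixed point $\Theta$. The bath $D'=k\Theta$ then equals $k[\Phi_{P'}(D')+B(\Theta)]$, which implies Eq. (7). Let $r\to0$. ∎

## 3 From the ground state to a single site

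Here we prove $\inf\mathcal E\le\liminf\mathbb EE_N/N$. Fix $\eta\in(0,1)$ and $\beta\ge1$. Constants may depend on both, except those written $C_*$.

### 3.1 Selecting a pure state

Put $s_0=\eta/\beta$. Draw $s$ uniformly from $[s_0/2,s_0]$ and $v_1,v_2,\dots$ uniformly from $[1,2]$, all independently. Couple every site to its own bath

$$
\Delta=(s_0-s)\mathrm{Id}_{\rm even}+\eta^2\,\mathrm{Id}_{\rm odd}+B_0+\sum_jv_j^2e_j.
$$

Here $B_0\in\mathcal C$ has spectral density bounded below near zero, and the $e_j$ are elementary kernels with dense span. They are scaled so that $\|B_0\|_\infty+\sum_j\|e_j\|_\infty\le\eta/\beta$.

Also add even fields $\sum_iy_i\cdot O_i$, and call the partition function $Z_s(J,y)$. The couplings $J$ remain standard Gaussian. Given $J$, draw $y$ with density

$$
w=Z_s(J,y)/Z_0(J,0)
$$

relative to the Gaussian law of variance $s$. This is a probability density, because a constant even kernel is an average over a static Gaussian field. In this section $\mathbb E$ averages over $(s,v,J,y)$, and $\langle\cdot\rangle$ is the resulting Gibbs state.

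This state has low energy. Let $\varphi(\lambda)$ be $\log Z_0(J,0)$ with $H_N$ replaced by $\lambda H_N$. By (B3), $\varphi(1)\ge-\beta E_N$. Also $\varphi(0)\le C_*N(1+\beta\eta)$: the odd constant bath is a coupling of norm at most $C_*\eta$ to Majorana zero modes, and the other kernels have size at most $C_*\eta/\beta$. Convexity gives $\varphi'(1)\ge\varphi(1)-\varphi(0)$, so

$$
\mathbb E\langle H_N\rangle\le\mathbb EE_N+C_*N(\eta+1/\beta). \tag{8}
$$

Define $m_i=\langle O_i\rangle$, $\delta O_i=O_i-m_i$, and

$$
q=\frac1N\sum_im_im_i^T,\qquad\hat G_{ab}(\tau,\tau')=\frac1N\sum_i\delta O_i^a(\tau)\delta O_i^b(\tau'),\qquad G=\langle T\hat G\rangle.
$$

We use only entries with $a$ and $b$ of equal parity. Define $\Phi$ and $F$ from these quantities by Eq. (4).

**Lemma 2.** *Let $Y$ be a fixed product of entries of $\hat G$, each at times $\tau>\tau'$. Times in different factors may coincide. For each $k\ge1$ and any fixed components and times,*

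$$
\mathbb E\big|\langle TY\,\delta O_1(\sigma_1)\cdots\delta O_k(\sigma_k)\rangle\big|\to0,\qquad\mathbb E\big|\langle TY\rangle-Y|_{\hat G=G}\big|\to0. \tag{9}
$$

The Gaussian fields are used as in Eldan's stochastic localization [15]. Auxiliary modes are used to obtain factorization as in He's treatment of the SYK model [6].

*Proof. Step 1: continuity in time.* Terms with repeated sites contribute $O(1/N)$. For distinct sites, differentiating the time of an operator at site $l$ inserts its commutator with the Hamiltonian. The contributions of $u$ and $y_l$ are bounded in mean square. That of the bath is bounded, by Wick's rule.

The remaining contribution has the form $\sum_\ell\sum_{I\ni l}\epsilon_\ell J_{I\ell}c_{I\ell}$, with $\epsilon_\ell=N^{(1-p_\ell)/2}$. There are $O(\epsilon_\ell^{-2})$ terms for each $\ell$. By (B1) the coefficients are bounded, and each $J_{I\ell}$-derivative of a coefficient or of $\log w$ gives a factor $O(\epsilon_\ell)$. Two Gaussian integrations by parts therefore bound the mean square by a constant.

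Hence the quantities in Eq. (9) are Lipschitz in their times as $L^1$ random variables, up to $O(1/N)$. It suffices to treat distinct times, and to prove convergence against test functions of the times.

*Step 2: small variances.* Let $\chi_{ia,jb}=\int_0^\beta\langle\delta O_i^a(\tau)\delta O_j^b\rangle d\tau$ for even $a,b$. Realize $y$ as a Brownian motion in $s$, tilted by the martingale $w$. Then $(m_i)$ is a bounded martingale with diffusion matrix $-\chi$, so

$$
\int_0^{s_0}\mathbb E\big[\|\chi\|_{\rm HS}^2\mid s\big]ds\le CN.
$$

In particular $\|\chi\|/N\to0$ in probability.

Write the coupling to the bath $e_j$ as $v_jNX_j$. The first $v_j$-derivative of $\log Z_0$ is $O(N)$. Since $Z_0$ is an average of $Z_s$ over $y$, the second derivative is at least $\beta N^2$ times the conditional mean of $\int_0^\beta\langle\delta X_j(\tau)\delta X_j\rangle d\tau$. Integrating over $v_j$ shows that this last integral has mean $O(1/N)$.

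*Step 3: insertions of small variance.* For a centered, even, self-adjoint $X$ and a Gibbs state $\rho$, consider the Schatten norm $\|X\|_a=\|\rho^aX\rho^a\|_{1/2a}$. It is log-convex in $a$, by complex interpolation [16]. Moreover,

$$
\|X\|_{1/4}^2=\langle X(\beta/2)X\rangle\le\frac1\beta\int_0^\beta\langle X(\tau)X\rangle d\tau,\qquad\|X\|_{1/4n}^{2n}=\Big\langle T\prod_{j=0}^{2n-1}X(j\beta/2n)\Big\rangle.
$$

If the first quantity tends to zero and the others stay bounded, then every $\|X\|_{1/4n}$ tends to zero. Hölder's inequality then gives $\langle TX(\tau)Y'\rangle\to0$ for any fixed number of bounded insertions $Y'$ at times different from $\tau$.

Apply this to $X=N^{-1}\sum_l\pm\,\delta O^a_l$, with arbitrary signs. For even $a$, its integrated correlation is at most $\|\chi\|/N$. For odd $a$, anticommutation gives $\|X\|=O(N^{-1/2})$ directly. Choosing the signs separately for real and imaginary parts, and using exchangeability, proves the first limit in Eq. (9).

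*Step 4: factorization.* Let

$$
\Lambda(\tau,\tau')=\big\langle T\big(\hat G(\tau,\tau')-G(\tau-\tau')\big)Y\big\rangle,
$$

extended periodically or antiperiodically according to parity. Step 3 applies to $\delta X_j$, whose moments are bounded by Wick's rule. Integrate out its bath operator, and discard terms with a single $\delta O$ by the first limit. For almost every $\tau$,

$$
\int_0^\beta e_j(\sigma)\cdot\Lambda(\tau,\tau-\sigma)\,d\sigma\to0\quad\text{in probability}.
$$

Since the $e_j$ span $\mathcal X$ densely, $\Lambda(\tau,\tau-\sigma)+\Lambda(\tau+\sigma,\tau)$ tends weakly to zero.

The $n$th Fourier coefficient in $\tau$ of this sum is that of its first term multiplied by $1+e^{2\pi in\sigma/\beta}$. This factor is nonzero almost everywhere, and $\Lambda$ is bounded. Hence $\Lambda\to0$ weakly in probability. Step 1 upgrades this to convergence at fixed times. Induction on the number of factors completes the proof. ∎

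### 3.2 The energy

Integrate $J_{I\ell}[\langle V_{I\ell}\rangle-V_{I\ell}(m)]$ by parts. The bracket tends to zero in mean by Lemma 2, so derivatives of $w$ contribute $o(N)$ to the energy.

In the other terms, expand $O=m+\delta O$ and use Lemma 2. The derivative of $\langle V_{I\ell}\rangle$ contributes $-N\int[\xi(q+G)-\xi(q)]$. The derivative of $-V_{I\ell}(m)$ contributes $N\int\nabla\xi(q)\cdot G$. With $\bar m=N^{-1}\sum_im_i$, we obtain

$$
\frac1N\mathbb E\langle H_N\rangle=\mathbb E\Big[u(\bar m)+\frac1NH^{\rm cl}(m)-\int_0^\beta F\Big]+o(1). \tag{10}
$$

By Eq. (15), the middle term has mean at least $-\mathbb Eg_N(\nu_N)-o(1)$, where $\nu_N$ is the empirical law of the $m_i$.

### 3.3 The cavity equation

Remove site $N$, keeping the normalization of the couplings, and mark the resulting quantities with a subscript c. Let $\mathbb Q$ be the law of Sec. 3.1 for this smaller system, together with independent Gaussian couplings and an independent Gaussian field $y_N$ for site $N$. Lemma 2 holds under $\mathbb Q$.

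The terms containing site $N$ couple $O_N$ to $\tilde y_N+\zeta$, with a factor $i$ on odd components. The vector $\tilde y_N$ is obtained by replacing all other operators by their cavity magnetizations. It is tight under $\mathbb Q$. Every term of the remainder $\zeta$ contains a centered operator.

Let $Y$ be $1$, a cavity operator $\delta O_1(\sigma)$, or an entry of $\hat G_{\rm c}$. We claim that, in $L^2(\mathbb Q)$ and at distinct times,

$$
\langle T\zeta(\tau_1)\cdots\zeta(\tau_n)Y\rangle_{\rm c}-\mathrm{Wick}_n(\Phi_{\rm c})\langle TY\rangle_{\rm c}\to0. \tag{11}
$$

Here $\mathrm{Wick}_n$ is the signed sum over pairings with the indicated covariance.

To prove this, expand the squared modulus and average over the new couplings. A contraction within one bracket gives $\nabla\xi(q_{\rm c}+\hat G_{\rm c})-\nabla\xi(q_{\rm c})$, up to $O(1/N)$ and terms in which a summed site carries a single $\delta O$. A contraction between two brackets, or a term from $u$, always leaves such a site. Lemma 2 removes all these terms and replaces $\hat G_{\rm c}$ by $G_{\rm c}$, proving Eq. (11).

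The $L^2(\mathbb Q)$ norm of the $n$th term in the Dyson series for $\zeta$ is at most $C^{n+1}\sqrt{(2n-1)!!}/n!$. We may therefore sum Eq. (11). The limiting denominator is at least one, by (B3). Up to errors vanishing in $\mathbb Q$-probability:

- site $N$ has the one- and two-point functions of Eq. (3), with field $\tilde y_N$ and bath $\Delta+\Phi_{\rm c}$;
- $q=q_{\rm c}$ and $G=G_{\rm c}$.

These statements, and the tightness of $\tilde y_N$, transfer to the true law. Its density relative to $\mathbb Q$ is $r/\mathbb E_{\mathbb Q}[r\mid J,s,v]$, where $r=Z_s/Z_{s,\rm c}$. The same series gives $\mathbb E_{\mathbb Q}r^2\le C$. The Gibbs variational principle, with site $N$ in its tracial state, gives $\mathbb E_{\mathbb Q}(\log r)_-\le C$.

By Jensen's inequality, the denominator of the density is thus bounded away from zero in probability. It has the same distribution under both laws. Events of small $\mathbb Q$-probability therefore have small true probability.

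### 3.4 Taking the limit

We still need to control $\beta F(\beta/2)$. The polynomial $F$ is of order at least two in $G$, and $\operatorname{Tr}G$ is smallest at $\beta/2$. Hence

$$
\beta F(\beta/2)\le\frac{C_*}\beta\Big(\int_0^\beta\operatorname{Tr}G\Big)^2.
$$

The coupling to the odd zero modes has expectation $-\eta^2\int\operatorname{Tr}G_{\rm odd}$ per site, and norm at most $C_*\eta$. So $\int\operatorname{Tr}G_{\rm odd}\le C_*/\eta$.

For the even part, let $x_i=\sum_a\chi_{ia,ia}$ and $\bar x=N^{-1}\sum_ix_i$. Given all other variables, the log-density of $y_N$ is $\log Z_s-|y_N|^2/2s$ up to a constant. The mean Laplacian of a log-density is nonpositive. The conditional mean of $x_N$ is therefore at most $d/(\beta s)\le2d/\eta$. The cavity value $\bar x_{\rm c}$ does not depend on $y_N$, so

$$
\mathbb E\bar x^2=\mathbb E[\bar x_{\rm c}x_N]+o(1)\le(2d/\eta)^2+o(1).
$$

Combining these bounds with Eqs. (8) and (10),

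$$
\mathbb E\Big[u(\bar m)-\int_0^\beta[F-F(\beta/2)]-g_N(\nu_N)\Big]\le\frac{\mathbb EE_N}N+C_*\Big(\eta+\frac1{\beta\eta^2}\Big)+o(1).
$$

Let $P_N$ be the empirical law of the cavity fields $\tilde y_i$. The random tuples $(P_N,\Delta,q,G,\nu_N)$ are tight. Pass to a limit in law, along sizes realizing $\liminf\mathbb EE_N/N$.

By Sec. 3.3 and exchangeability, the limiting $q$, $G$ and $\nu$ are almost surely those of the triple $(\beta,P,\Delta+\Phi)$. This triple is admissible because $\Delta$ contains $B_0$, and $\operatorname{Tr}\Delta(0)\le C_*\eta$. The bounded variable in square brackets converges in law to its value of $\mathcal E$.

Letting $\beta\to\infty$ and then $\eta\to0$ proves $\inf\mathcal E\le\liminf\mathbb EE_N/N$, including with the extra restrictions in the theorem.

## 4 From a single site to a many-body state

We now prove the opposite inequality. Start with independent sites coupled to baths, and turn on the random interactions. At the same time, remove from each bath exactly the fluctuations that the other sites begin to supply. The total environment of each site then stays stationary.

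### 4.1 Uniqueness in real time

Use the contour $z=it$ that runs from $t=-L$ to $0$ and back. Write $z\succ z'$ if $z$ is later on the contour, and abbreviate

$$
W[A]=\iint_{z\succ z'}\sum_{\alpha\alpha'}W_{\alpha\alpha'}(z,z')A^\alpha(z)A^{\alpha'}(z')\,dz\,dz'.
$$

Consider finitely many types of sites, with limiting proportions $\nu_k$. For each $L$, a site of type $k$ is a finite-dimensional graded system with an even initial state and an even time-dependent Hamiltonian. Denote its contour expectations by $\langle\cdot\rangle_k$. It carries operators $A^\alpha$ of definite parity, bounded uniformly in $L$.

Start from the product state. Couple the sites by random terms of the form (2) in the operators $A$, with covariance polynomial $\Xi$ in place of $\xi$. The couplings are now independent Gaussian processes with continuous paths and covariance $K(t,t')$, integrable over $(-\infty,0]^2$. Put $\hat A(z,z')=N^{-1}\sum_iA_i(z)A_i(z')^T$.

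**Lemma 3.** *Let $\Gamma_k(z-z')$ be bounded kernels independent of $L$. Set $\Gamma=\sum_k\nu_k\Gamma_k$ and $W=K\nabla\Xi(\Gamma)$. Suppose that, for every type,*

$$
\lim_{L\to\infty}\sup_{z\succ z'}\Big|\big\langle T\big(A(z)A(z')^T-\Gamma_k(z-z')\big)e^{W[A]}\big\rangle_k\Big|=0. \tag{12}
$$

*Then every disorder-averaged, contour-ordered product of $n\ge1$ entries of $\hat A-\Gamma$ tends to zero, uniformly in its times, as $N\to\infty$ and then $L\to\infty$.*

This is a uniqueness statement for nonequilibrium dynamical mean-field theory [17]. The proof iterates a hierarchy over short time intervals, in the manner of kinetic theory.

*Proof.* The part of the contour later than all insertions can be deleted, since its two branches cancel. This holds for the many-body system and in Eq. (12). Given $\epsilon>0$, choose $-\infty=t_0<t_1<\dots<t_r=0$ so that pairs whose larger time lies in $(t_{j-1},t_j]$ have $|K|$-mass at most $\epsilon$.

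We use induction on $j$, with the contour cut at $t_j$. Call a factor *early* if both its times are at most $t_{j-1}$, and *late* otherwise. Consider the largest absolute moment with $n_1$ early and $n_2$ late factors. Let $M(n_1,n_2)$ be its $\limsup_L\limsup_N$, maximized over systems with any fixed number of sites removed.

For some constant $b$ we have $M(n_1,n_2)\le b^{n_1+n_2}$. By induction, $M(n_1,0)=0$ for $n_1\ge1$. For $\varrho\ge b$ define

$$
M_*=\sup_{n_1+n_2\ge1}\frac{M(n_1,n_2)}{b^{n_1}\varrho^{n_2}}\le1.
$$

Write one late factor as the average over $i$ of $A_iA_i^T-\Gamma_{k(i)}$. Average over the couplings containing site $i$, and take the expectation over that site. Up to errors vanishing with $N$, the factor is replaced by

$$
\Big\langle T\big(AA^T-\Gamma_k\big)\,e^{W[A]}\,e^{(K\nabla\Xi(\hat A)-W)[A]}\Big\rangle_k,
$$

where $\hat A$ now refers to the system without site $i$.

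Expand the last exponential. The series is dominated uniformly in $N$ and $L$. Its zeroth-order term vanishes in the limit, by Eq. (12). Each higher term contains at least one factor $\hat A-\Gamma$, at the times of an integration pair.

Bound the coefficients of $\nabla\Xi(\Gamma+X)-\nabla\Xi(\Gamma)$ by their absolute values. This gives a polynomial $h$ with nonnegative coefficients and a constant $C_0$, both independent of $\epsilon$ and $\varrho$, such that

$$
M(n_1,n_2)\le M_*\,b^{n_1}\varrho^{n_2-1}\,C_0\exp\big[C_0h(b)+\epsilon h(\varrho)\big]\qquad(n_2\ge1).
$$

Choose $\varrho\ge2C_0e^{C_0h(b)+1}$, and then $\epsilon$ with $\epsilon h(\varrho)\le1$. This gives $M_*\le M_*/2$, so $M_*=0$. ∎

### 4.2 Exchanging the bath for other sites

Take one of the triples supplied by Lemma 1 and drop the subscript $n$. The atoms $y_k$ of $P$ define the types, with magnetizations $m_k$ and correlations $G_k$. Assign types to sites deterministically, with the right limiting proportions, and put $\delta O=O-m_k$.

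Expand $V_{I\ell}$ in powers of $\delta O$, and let $V'_{I\ell}$ be the sum of the terms of degree at least two. This is an interaction of the form (2) in the operators $A=(\delta O,\,m_k\mathbf 1)$. Take

$$
\Gamma_k=\operatorname{diag}(G_k,\,m_km_k^T).
$$

Then $\Xi(\Gamma)=F$, and the $\delta O$–$\delta O$ block of $\nabla\Xi(\Gamma)$ is $\Phi$.

For $R>0$, choose

$$
K(z,z')=\sqrt{\frac{4\kappa}\pi}\int_{-R}^R\gamma_x(z)\gamma_x(z')\,dx,\qquad\gamma_x(z)=e^{2\kappa(z-ix)^2}.
$$

At real times this is the integrable covariance of a smooth real Gaussian process. For $R=\infty$ it equals $e^{\kappa(z-z')^2}$.

Extend the contour by a first segment from $-\beta/2-iL$ to $-iL$ and a last segment from $-iL$ to $\beta/2-iL$. We want to couple $\delta O$ to a bath with kernel

$$
D-K\Phi=\big[D-e^{\kappa(z-z')^2}\Phi\big]+\sqrt{\frac{4\kappa}\pi}\int_{|x|>R}\gamma_x(z)\gamma_x(z')\,\Phi\,dx, \tag{13}
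$$

where $D$ and $\Phi$ are evaluated at $z-z'$.

**This bath is physical.** By Eq. (7), the square bracket has a positive spectral measure. Both terms are therefore uniform limits, on the contour, of finite sums of kernels $f(z)f(-\bar z')^\dagger$. The functions $f$ have the form $ve^{-z\omega}$ or $v\gamma_x(z)e^{-z\omega}$.

Each such kernel is the vacuum correlation of $\phi(z)=f(z)b+\overline{f(-\bar z)}\,b^\dagger$. Here $b$ is a fermion mode or, for even components, a boson approximated by two-level systems as in Sec. 2.1. Since $\phi(z)^\dagger=\phi(-\bar z)$, the Hamiltonian is self-adjoint at real times.

The two added segments give an even invertible operator $U$ and its adjoint. They thus prepare the positive initial state proportional to $U(\mathbf 1\otimes|\mathrm{vac}\rangle\langle\mathrm{vac}|)U^\dagger$. For each $L$, take a finite-dimensional approximation that changes the expectations below by at most $1/L$.

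**The local Hamiltonian.** Use the field $y_k-(\int_0^\beta D)\,m_k$. Expanding $O=m_k+\delta O$ in Eq. (3) shows that this field, with $D$ coupled to $\delta O$, reproduces $m_k$ and $G_k$. By analytic continuation it also reproduces them at real times.

The mixed blocks of $W[A]$ give a term $\int\lambda_k(t)\cdot\delta O(z)\,dz$ on the real-time branches, with

$$
\lambda_k(t)=-2\int_{-L}^t\operatorname{Im}W^{\delta m}(it,it')\,m_k\,dt'.
$$

Indeed, later times cancel between the branches, and earlier times combine into this imaginary part. Cancel the term by adding the real field $\lambda_k(t)\cdot\delta O$ to the Hamiltonian. The scalar block of $W[A]$ cancels between the branches.

**Verification of Eq. (12).** After inserting $e^{W[A]}$, the total kernel acting on $\delta O$ is exactly $D$ when both arguments lie on the real-time branches. Otherwise it differs from $D$ by $K\Phi$. The $L^1$ norm of this difference is at most $Ce^{-2\kappa(L-R)^2}$ for $L>R$.

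By (B1) and (B2), the one- and two-point functions therefore converge uniformly to their stationary values. The normalization of the initial state also converges to its stationary value, since it involves only the two added segments. This proves Eq. (12).

### 4.3 Energy and purity of the final state

Let $\rho$ be the state of the $N$ sites at time zero. Set $J=J(0)/\sqrt{K(0,0)}$, which is standard Gaussian. Gaussian integration by parts and Lemma 3 give, as $N\to\infty$ and then $L\to\infty$,

$$
\frac1N\mathbb E\sum_{I\ell}N^{(1-p_\ell)/2}J_{I\ell}\langle V'_{I\ell}\rangle_\rho\ \longrightarrow\ e_R=\frac2{\sqrt{K(0,0)}}\int_0^\infty K(0,-i\theta)\operatorname{Im}F(i\theta)\,d\theta.
$$

By dominated convergence and the symmetry of $\mu_F$,

$$
e_\infty=\lim_{R\to\infty}e_R=-2\int_{\omega>0}(1-e^{-\beta\omega})S_\kappa(\omega)\,\mu_F(d\omega),\qquad S_\kappa(\omega)=\int_0^\infty e^{-\kappa\theta^2}\sin\omega\theta\,d\theta. \tag{14}
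$$

We also need to know that $\rho$ has no frozen structure beyond $m$. Take two copies of the construction, with the same processes $J(t)$ and independent baths. This is again a system of the kind in Lemma 3, with doubled sites.

Choose the blocks of $\Gamma_k$ between the copies to be $\operatorname{diag}(0,m_km_k^T)$. Every term of $V'$ contains two centered operators, so $\nabla\Xi(\operatorname{diag}(0,q))=0$. Thus $W$ does not couple the copies, and Eq. (12) follows from Sec. 4.2.

Applying Lemma 3 to entries between the copies gives, for every $n\ge1$ and in the same limit,

$$
\frac1{N^n}\sum_{i_1,\dots,i_n\ \rm distinct}\mathbb E\big|\langle\delta O^{a_1}_{i_1}\cdots\delta O^{a_n}_{i_n}\rangle_\rho\big|^2\to0.
$$

In particular, $\mathbb E\langle u(\bar O)\rangle_\rho\to u(\bar m)$. The term $\nabla H^{\rm cl}(m)\cdot\langle\delta O\rangle_\rho$ has mean $o(N)$, by Cauchy–Schwarz. Therefore

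$$
\frac1N\mathbb E\big[\langle H_N\rangle_\rho-H^{\rm cl}(m)\big]\to u(\bar m)+e_R.
$$

### 4.4 Optimizing the frozen pattern

So far the assignment of types has been independent of $J$. We remove this restriction by the uniform concentration method of Subag and of Chen, Panchenko and Subag [18].

For each permutation $m$ of the assigned magnetizations, let $\mathcal S_\varepsilon(m)$ be the set of states satisfying

$$
\sum_\ell N^{-p_\ell}\sum_I\big(\langle V_{I\ell}\rangle-V_{I\ell}(m)\big)^2\le\varepsilon.
$$

This set is deterministic and contains a product state. Define

$$
f_m(J)=\min_{\rho'\in\mathcal S_\varepsilon(m)}\big[\langle H_N\rangle_{\rho'}-H^{\rm cl}(m)\big].
$$

By Sec. 4.3, $\rho\in\mathcal S_\varepsilon(m)$ with probability tending to one. The complementary event has a negligible effect, because the matrix Khintchine inequality gives $\mathbb E\|H_N\|^2\le CN^2$. Hence, for every $\varepsilon>0$,

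$$
\limsup_N\mathbb Ef_m/N\le u(\bar m)+e_R.
$$

The function $f_m$ is $\sqrt{\varepsilon N}$-Lipschitz in $J$, and its law is the same for all permutations. If there are $n_0$ types, there are at most $n_0^N$ distinct patterns. Gaussian concentration therefore gives

$$
\mathbb E\max_m\,(f_m-\mathbb Ef_m)\le N\sqrt{2\varepsilon\log n_0}.
$$

Now use $E_N\le H^{\rm cl}(m)+f_m$ at the pattern minimizing $H^{\rm cl}$. Letting $N\to\infty$, $\varepsilon\to0$ and $R\to\infty$ gives

$$
\limsup\mathbb EE_N/N\le u(\bar m)+e_\infty-g(\nu).
$$

Finally, let $n\to\infty$ in Lemma 1. The first and last terms converge to their values for the original admissible triple. The Dawson integral $S_\kappa(\omega)$ is positive and converges to $1/\omega$ locally uniformly on $\omega>0$. By Eq. (14) and vague convergence of the spectral measures,

$$
\limsup_ne_\infty\le-2\int_{\omega>0}\frac{1-e^{-\beta\omega}}\omega\,\mu_F(d\omega)=-\int_0^\beta F+\beta\mu_F(\{0\}).
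$$

Since $\mu_F(\{0\})\le F(\beta/2)$, we conclude that $\limsup\mathbb EE_N/N\le\mathcal E(\beta,P,D)$.

Together with Sec. 3, this proves Eq. (6) in expectation. Almost-sure convergence follows because $E_N$ is $C\sqrt N$-Lipschitz in $J$. ∎

## 5 Conclusion

At zero temperature, the order of optimization proposed by Baldwin and Swingle survives the sign problem. One fixes the single-site data, solves the glass problem for the resulting magnetizations, and minimizes over the data last. The minimization runs over baths that dominate their own response. Every admissible choice gives an upper bound on the energy, so no stability analysis of saddle points is needed.

Two questions remain open. At positive temperature, exponentially many frozen patterns may contribute, and our construction does not count them. Also, the theorem reduces the ground-state energy of the random t-J model to a single-site variational problem, but does not solve that problem. In particular, it does not locate the doping at which glass order disappears.

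## Appendix A: The classical problem

The standard covering bound for Gaussian tensors gives

$$
|H^{\rm cl}(m)-H^{\rm cl}(m')|\le C_J\sqrt N\,|m-m'|,\qquad\mathbb EC_J^2\le C.
$$

Thus the $g_N$ are uniformly bounded and uniformly Lipschitz in the quadratic Wasserstein distance. The space of laws $\nu$ is compact, so the Arzelà–Ascoli theorem provides uniformly convergent subsequences.

Gaussian concentration on a finite net of laws also gives

$$
\mathbb E\sup_m\Big|\frac1N\min_{\sigma\in S_N}H^{\rm cl}(m\circ\sigma)+g_N(\nu_m)\Big|\to0, \tag{15}
$$

where $\nu_m$ is the empirical law of $m$.

Now restrict $\xi$ to the even block, and suppose it is convex on real positive semidefinite matrices. Let $\nu=\sum_k\nu_k\delta_{m_k}$ have finite support. Adding the terms with repeated sites makes the covariance of $H^{\rm cl}$ exactly $N\xi$ of the overlap, and changes the expected minimum by $O(\sqrt N)$.

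Let $\mathfrak R$ be the Ruelle cascade with uniformly distributed overlap $\alpha\wedge\alpha'$. For a nondecreasing left-continuous path $\pi$ of positive semidefinite matrices on $[0,1]$, let $z(\alpha)$ be Gaussian with covariance $\nabla\xi(\pi(\alpha\wedge\alpha'))$. For $b>0$ define

$$
\mathcal P_b(\pi,x)=\mathbb E\log\int\sum_ke^{\,b\,z(\alpha)\cdot m_k-\frac{b^2}2\nabla\xi(\pi(1))\cdot m_km_k^T+x_k}\,d\mathfrak R(\alpha)+\frac{b^2}2\int_0^1\big[\pi\cdot\nabla\xi(\pi)-\xi(\pi)\big].
$$

Apply Theorem 1.1 of Ref. [3] with the type frequencies as the conventional order parameter. It states that, for locally Lipschitz $\psi$,

$$
\lim_N\frac1N\mathbb E\log\sum_{m}e^{-bH^{\rm cl}(m)-\frac{Nb^2}2\xi(q_m)+N\psi(\nu_m)}=\sup_{\nu'}\inf_{\pi,x}\big\{\mathcal P_b(\pi,x)-x\cdot\nu'+\psi(\nu')\big\}.
$$

The sum is over all configurations with values in $\{m_k\}$, and $q_m$ is the self-overlap.

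Take $\psi=-\lambda|\cdot-\nu|$ and let $\lambda\to\infty$. On the right, upper semicontinuity fixes $\nu'=\nu$. On the left, the Lipschitz bound above lets us fix the type frequencies. The entropy per site is bounded, so dividing by $b\to\infty$ shows that $g_N(\nu)$ converges, with

$$
-g(\nu)=\lim_{b\to\infty}\ \sup_{\pi,x}\ \frac1b\Big[x\cdot\nu-\mathcal P_b(\pi,x)-\frac{b^2}2\xi(q)\Big],\qquad q=\sum_k\nu_km_km_k^T. \tag{16}
$$

Convergence for general $\nu$, and the value of $g(\nu)$, follow by continuity. This is the maximization inside Eq. (6).
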